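# A Short Proof of the Linear-Time Guarantee for Segmentation and Calling of Copy-Number Profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a signal of length $n$, to be cut into $K$ segments drawn from $P$ classes with fixed parameters. Rigaill, Miele and Picard showed that the classification cost can be minimized in $\mathcal{O}(KPn)$ operations, and that its minimizer is within $K\log P$ of optimal for the mixture cost. We derive both facts from one table, whose rows are segmentations and whose columns are labellings. The algorithm follows by erasing the last data point, and the bound by comparing the sum of a row with its largest entry. Neither a recursion over the last change-point nor a segment-by-segment estimate is needed. The table also lowers the loss slightly, to $\log(P^K-P+1)$.

**Keywords:** DNA copy number · Dynamic Programming · Segmentation/clustering · Classification likelihood

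## 1 Introduction

A copy-number profile is usually summarized by cutting it into segments and calling each of them, for instance as `deleted`, `normal` or `amplified`. The segmentation/clustering model [4] treats the two tasks together, but the standard Dynamic Programming (DP) algorithm that finds its breakpoints is quadratic in the length of the profile. Two lines of work lead to faster methods. Functional pruning conditions on the parameter of the last segment in order to discard candidates for the last change-point [1,5] (see [7] for a recent account). Viterbi-type methods [10] add a segment counter to the state of a hidden Markov model [9] or of a constraint graph [8]. Following the first line, Rigaill, Miele and Picard [6] replaced the mixture cost by a classification cost. For fixed class parameters they obtained a linear algorithm (their Theorem 21) and a bound on its error (their Theorem 22).

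This note proves both parts of that result, the second with its whole chain of inequalities. The simplification consists in keeping the labels of all segments free, instead of first optimizing or summing them out within each segment. The ingredients are classical. Erasing the last point is Viterbi's idea, used for change-points in [8,9], and replacing a marginal maximizer by a joint maximizer is a familiar device for Bayesian networks [2]. The earlier proofs are already short, so the saving is a few steps and involves no new technique. Section 4 lists these steps, along with three corrections that the printed formulas of [6] require.

## 2 Labelled Segmentations for Segmentation/Clustering

Let $R$ be any interval of positions, renumbered as $[\![1,n]\!]$, and let $1\le K\le n$. A segmentation $m\in\mathcal{M}^{(K)}_{(R)}$ is a partition of $R$ into $K$ nonempty intervals. Throughout, we fix class proportions $\pi_1,\dots,\pi_P\ge0$ with sum 1, and numbers $f_p(t)>0$, each available in constant time. The Gaussian model of [6] is the case

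$$f_p(t)=\exp\{-(y(t)-\mu_p)^2/2\sigma^2\}.$$

A segment $r$ with label $p$ has weight $w_p(r)=\pi_p\prod_{t\in r}f_p(t)$. Its mixture and classification costs are

$$C^{(1)}_{(r)}=-\log\sum_p w_p(r),\qquad \widetilde C^{(1)}_{(r)}=-\log\max_p w_p(r).$$

Adding these over $r\in m$ gives the costs $C(m)$ and $\widetilde C(m)$. We write $\widehat m$ for any minimizer of $C$ over $\mathcal{M}^{(K)}_{(R)}$, and $\widetilde m$ for any minimizer of $\widetilde C$. In the notation of [6], $C(\widehat m)=C^{(K)}_{(R)}$ and $\widetilde C(\widetilde m)=\widetilde C^{(K)}_{(R)}$.

A *labelled segmentation* is a segmentation $m=(r_1,\dots,r_K)$, listed from left to right, together with labels $z\in[\![1,P]\!]^K$. Neighbouring labels may be equal. Its weight is

$$W(m,z)=w_{z_1}(r_1)\cdots w_{z_K}(r_K).$$

We view $W$ as a nonnegative table, with one row per segmentation and $P^K$ columns. Since the labels vary independently, the sum and the maximum of a row factor over the segments:

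$$S(m):=\sum_z W(m,z)=e^{-C(m)},\qquad M(m):=\max_z W(m,z)=e^{-\widetilde C(m)}.\tag{1}$$

Thus $\widehat m$ *is a row with the largest sum, and* $\widetilde m$ *is a row containing the largest entry.*

### 2.1 Original Argument

For comparison only, we recall the route taken in [6]. The optimal cost given the last mean is expanded by Bellman's principle as a minimum over the last change-point. The expansions at two consecutive times are then matched, by isolating the newest candidate and applying point additivity to the others. A separate argument gives the error. The two costs are compared on each segment, the comparisons are summed into two families of inequalities, and these are evaluated at $\widehat m$ and $\widetilde m$.

### 2.2 A Linear Algorithm by Erasing the Last Point

Let $V_{k,t}$ be the largest weight of a labelled segmentation of $[\![1,t]\!]$ into $k$ segments, and $V_{k,t}(p)$ the largest among those with last label $p$. A maximum over an empty set is 0, and the empty segmentation has weight 1. Hence $V_{0,0}=1$, all other values with $k=0$ or $t=0$ vanish, and $V_{k,t}=\max_pV_{k,t}(p)$ for $k\ge1$.

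**Theorem 1.** *For fixed $\pi_p$ and $f_p(t)$ as above, all $k\ge1$, $1\le t\le n$ and $1\le p\le P$,*

$$V_{k,t}(p)=f_p(t)\,\max\{V_{k,t-1}(p),\ \pi_pV_{k-1,t-1}\}.\tag{2}$$

*Minimizers of the classification cost with $1,\dots,K$ segments can therefore all be found with $\mathcal{O}(KPn)$ arithmetic operations, comparisons and stored numbers in the worst case.*

*Proof.* Erase the point $t$. If it was not alone in its segment, what remains is an arbitrary labelled segmentation of $[\![1,t-1]\!]$ into $k$ segments with last label $p$, and the weight has lost the factor $f_p(t)$. If it was alone, what remains is an arbitrary labelled segmentation of $[\![1,t-1]\!]$ into $k-1$ segments, and the weight has lost the factor $\pi_pf_p(t)$. This proves (2).

The $KPn$ values $V_{k,t}(p)$ take constant time each, and the $Kn$ values $V_{k,t}$ take $\mathcal{O}(P)$ each. Record which term attains every maximum. Following these records back from $V_{k,n}>0$ gives, in $n$ steps, a labelled segmentation of that weight. By (1) it minimizes $\widetilde C$ among segmentations into $k$ segments. ∎

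In practice one computes with $-\log V$, which is the cost used in [6]. In their notation, (2) for the Gaussian model reads

$$\widetilde C^{(k)}_{1,t}(\mu_p)=\min\Big\{\widetilde C^{(k)}_{1,t-1}(\mu_p),\ \widetilde C^{(k-1)}_{1,t-1}-\log\pi_p\Big\}+\frac{(y(t)-\mu_p)^2}{2\sigma^2}.\tag{3}$$

This is their Theorem 21, with $-\log\pi_p$ charged once per segment.

### 2.3 A Bound on the Error by Comparing Two Rows

The next statement is Theorem 22 of [6].

**Theorem 2.** *For fixed $\pi_p$ and $f_p(t)$ as above, every interval $R$ and every $1\le K\le|R|$,*

$$\widetilde C(\widetilde m)-K\log P\ \le\ \widetilde C(\widehat m)-K\log P\ \le\ C(\widehat m)\ \le\ C(\widetilde m)\ \le\ \widetilde C(\widetilde m).$$

*Proof.* Each row has $P^K$ nonnegative entries, $\widetilde m$ maximizes $M$, and $\widehat m$ maximizes $S$. Hence

$$P^KM(\widetilde m)\ \ge\ P^KM(\widehat m)\ \ge\ S(\widehat m)\ \ge\ S(\widetilde m)\ \ge\ M(\widetilde m).$$

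Take $-\log$ and use (1). ∎

In particular, the mixture cost per data point of $\widetilde m$ exceeds the optimum by at most $K\log(P)/n$. The constant in the chain cannot be lowered: if all classes have the same $f_p$ and $\pi_p=1/P$, then $S=P^KM$. The resulting bound on $C(\widetilde m)-C(\widehat m)$ can be lowered slightly, because the rows have entries in common.

**Corollary 3.** *Under the same assumptions, $C(\widetilde m)-C(\widehat m)\le\log(P^K-P+1)$.*

*Proof.* The entry in column $(p,\dots,p)$ is $\pi_p^K\prod_{t\in R}f_p(t)$ in every row. So these $P$ columns together contribute at most $S(\widetilde m)$ to $S(\widehat m)$. Each of the other $P^K-P$ columns contributes at most $M(\widetilde m)\le S(\widetilde m)$. ∎

## 3 Joint Segmentation and Extension of the Bound

In the joint model of [3,6], $I$ profiles of length $n$ have their own breakpoints and share the class parameters and a bias $b(t)$. Fix the shared quantities, and give point $t$ of profile $i$ the factor $\exp\{-(y_i(t)-\mu_p-b(t))^2/2\sigma^2\}$ under label $p$. For $I\le K\le In$, take as rows all joint segmentations with $K$ segments in total, however these are divided among the profiles.

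The table still has $P^K$ columns, identity (1) still holds, and the entry in column $(p,\dots,p)$ still does not depend on the row. The proofs of Sect. 2.3 use nothing else. Theorem 2 and Corollary 3 therefore hold for the minimizers of the two joint costs.

## 4 Corrections and Comparison with Earlier Proofs

Our statements differ from the printed ones of [6] in three places. The examples below use $P=2$, $\pi_1=\pi_2=1/2$, $\mu_1=0$, $\mu_2=2$ and $\sigma=1$.

First, Eq. (1) of [6] contains $+\log\pi_p$, whereas their Sect. 2.2 and their proof of Theorem 22 use $-\log\pi_p$, as we do. With the plus sign, the single observation $y=0$ would give $\widetilde C=-\log2<0<C$, contradicting the bound.

Second, the summands in their Theorem 22 are printed with the indices $(K)$ and $(R)$. Their proof shows that the unit costs of the segments $r$ are meant, so that the two sums are our $\widetilde C(\widehat m)$ and $C(\widetilde m)$.

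Third, their Theorem 21, read literally, charges $-\log\pi_p$ at every step, since this term is part of the cost of a one-point segment. For $y=(2,0,0)$ it gives

$$\widetilde C^{(2)}_{1,3}(\mu_1)=\min\{2\log2,\ 2+\log2\}+\log2=3\log2,$$

whereas the true value is $2\log2$. Equation (3) repairs this at the same complexity.

Table 1 sets the two proofs side by side.

**Table 1.** Steps of the proof in [6] and their replacements. Identity (1) is the only preliminary here, and it serves both theorems.

| Result | Proof in [6] | Proof above |
|---|---|---|
| Update rule | Bellman expansion at two times, splitting of the minimum, point additivity | One case distinction, which also covers $k=1$ |
| Error bound | Two-sided bound per segment, two summed families, evaluation at the optimizers | One chain comparing two rows |

The derivations of the update rule in [1,5] also go through the last change-point. Those in [8,9] do not, and they are the closest to our Theorem 1. In [9] an auxiliary counting chain is built, segments are maximal runs of a label, and the stated complexity is $\mathcal{O}(KP^2n)$ for general transition matrices. In [8] the rule is proved for general constraint graphs and their operators. Relative to these two works, Theorem 1 uses the same idea and saves only the construction, which the present model does not need. Applying either of them to $\widetilde C$ would still require the second half of (1). Once (1) is written down, the error bound takes one more line.

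## References

1. Maidstone, R., Hocking, T., Rigaill, G., Fearnhead, P.: On optimal multiple changepoint algorithms for large data. arXiv:1409.1842 (2014)
2. Park, J.D., Darwiche, A.: Complexity results and approximation strategies for MAP explanations. J. Artif. Intell. Res. **21**, 101–133 (2004)
3. Picard, F., Lebarbier, E., Hoebeke, M., Rigaill, G., Thiam, B., Robin, S.: Joint segmentation, calling and normalization of multiple array CGH profiles. Biostatistics **12**(3), 413–428 (2011)
4. Picard, F., Robin, S., Lebarbier, E., Daudin, J.-J.: A segmentation/clustering model for the analysis of array CGH data. Biometrics **63**, 758–766 (2007)
5. Rigaill, G.: A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{max}$ change-points. arXiv:1004.0887 (first version 2010)
6. Rigaill, G., Miele, V., Picard, F.: Fast and parallel algorithm for population-based segmentation of copy-number profiles. In: Formenti, E., et al. (eds.) CIBB 2013. LNBI, vol. 8452, pp. 248–258. Springer (2014)
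7. Romano, G., Liehrmann, A., Fearnhead, P., Rigaill, G.: Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762 (2026)
8. Runge, V., Hocking, T.D., Romano, G., Afghah, F., Fearnhead, P., Rigaill, G.: gfpop: an R package for univariate graph-constrained change-point detection. arXiv:2002.03646 (2020)
9. Titsias, M.K., Yau, C., Holmes, C.C.: Statistical inference in hidden Markov models using $k$-segment constraints. arXiv:1311.1189 (2013)
10. Viterbi, A.J.: Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. IEEE Trans. Inf. Theory **13**(2), 260–269 (1967)
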